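# Minimax estimation of relative vaccine efficacy in finely stratified case-only studies with informative missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately relative vaccine efficacy against two strains can be estimated from case-only data when confounding and missingness are unrestricted across $K$ strata. Strain missingness may depend on a post-infection variable, such as viral load, with $L\ge2$ levels. With $m$ vaccinated and $m$ unvaccinated cases per stratum, consistent estimation is impossible if $m\le L$. For all $m\ge L+1$ and $K\ge1$, the minimax error under strong overlap is of exact order
$$\frac1{\sqrt{Km}}+\frac1m\min\left\{\frac1{\log(eK)},\Big(\frac mK\Big)^{1/(2L)}\right\}.$$
For matched sets of fixed size this is $K^{-1/(2L)}$. With $n$ randomly sampled cases, the root-$n$ rate is attainable if and only if $K=O(\sqrt n\log n)$, and consistency if and only if $K=o(n^{(2L+2)/(2L+1)})$. If no level is rare, a closed-form extension of the Mantel–Haenszel estimator eliminates all nuisance parameters exactly and gives inference at the parametric rate from matched sets of any size $m\ge L+1$.

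## 1. Introduction

Sieve analysis asks whether a vaccine protects better against some strains of a pathogen than against others (Gilbert, Self and Ashby, 1998). A case-only study addresses this question through the odds ratio between vaccination and strain among infected people. Strain prevalence, vaccine uptake and sequencing practice all change from site to site and from week to week. A credible comparison must therefore be made within fine strata.

Van der Laan and Gilbert (2023) showed that this conditional odds ratio identifies relative vaccine efficacy, and they proposed two targeted maximum likelihood estimators. The first lets strain missingness depend on baseline variables, infection time and vaccination. The second also lets it depend on post-infection variables, which matters because sequencing often fails at low viral load. The theory for both requires nuisance functions to be estimated at rate $o(n^{-1/4})$. With free parameters in each of $K$ strata, this requires $K=o(\sqrt n)$.

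For the first type of missingness the restriction is unnecessary. The estimator of Mantel and Haenszel (1959), applied to sequenced cases, has the parametric rate even for matched pairs (Breslow, 1981). We ask whether the same is true when a post-infection variable informs missingness, and what can be achieved if it is not.

For a constant odds ratio and a post-infection variable with $L$ levels, we obtain four results.

1. Matched sets need $L+1$ cases in *each* vaccination arm. In particular, no one-to-many matched design permits consistent estimation (Theorem 1).
2. Above this threshold, the minimax rate is the one displayed in the abstract, including the logarithm (Theorem 2). It can be slower than the parametric rate although every sequencing probability is bounded away from zero.
3. Under random sampling there are sharp boundaries for root-$n$ estimation and for consistency (Theorem 3). The restriction $K=o(\sqrt n)$ is now necessary for the root-$n$ rate, up to a logarithmic factor.
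4. If every level is common in every stratum, the parametric rate returns. The efficiency bound is then attained as the strata grow, however slowly (Theorem 4).

This is an incidental parameter problem (Neyman and Scott, 1948). Our exact estimating equation is a nuisance-free moment condition of the kind studied by Bonhomme (2012). Dhaene and Weidner (2023) construct approximate moment conditions and raise the question of how to trade their bias against their variance. Theorem 2 settles that trade-off, in rate, for the present model. Slow rates caused by identification from rare events occur in other models in Khan and Tamer (2010) and Graham and Powell (2012).

The closest minimax results are those of Zeng et al. (2024), who consider fully observed outcomes. They prove a lower bound of order $n^{-1/2}+K/(n\log n)$ for an average treatment effect, and Tan and Syrgkanis (2026) report a matching estimator. Zeng et al. also show that an effect that is constant across strata can be estimated at rate $n^{-1/2}+\sqrt K/n$. Our results give a family of rates between these two, indexed by $L$.

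We use polynomial approximation and moment matching, following Jiao et al. (2015) and Wu and Yang (2016). The main new difficulty is in the lower bound. Every parameter value drawn from a prior must have exactly the same odds ratio, and an exactly unbiased estimating equation exists, so the moments of two such priors cannot all be matched.

## 2. Problem formulation and estimand of interest

### 2.1. Setup and data structure

For each case we observe $(X,A,V,\Delta,\Delta J)$. The stratum $X\in\{1,\dots,K\}$ is a cell of the baseline covariates and infection time. The arm $A\in\{0,1\}$ is vaccination status, and $V\in\{1,\dots,L\}$ is the post-infection variable. The strain is $J\in\{0,1\}$, and $\Delta$ indicates that it was sequenced. Throughout, $L\ge2$ is fixed.

We study two sampling schemes. Under *matched sampling*, we independently draw $m$ cases from each arm of each stratum. Under *random sampling*, we draw $n$ i.i.d. cases, and the distribution of $X$ is arbitrary and unknown.

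### 2.2. Notation

Let $\pi_k=P(A=1\mid X=k)$. Conditionally on $X=k$ and $A=a$, define
$$t_{kav}=P(V=v),\qquad \Pi_{kav}=P(\Delta=1\mid V=v),\qquad \bar\mu_{kav}=P(J=1\mid V=v).$$
Put $q_{kav}=t_{kav}\Pi_{kav}$ and $\mu_{ka}=\sum_v t_{kav}\bar\mu_{kav}$. We drop $k$ and $a$ when discussing a single arm. For a probability $p$, write $p^{(1)}=p$ and $p^{(0)}=1-p$.

We use the conventions $0/0=0$ and $0^0=1$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $L$ and on the number $\epsilon\in(0,1/2)$ below.

### 2.3. Relative vaccine efficacy and model assumptions

The following two assumptions are always in force.

**Assumption 1.** *Strain is missing at random given the post-infection variable:* $\Delta\perp J\mid X,A,V$.

**Assumption 2.** *Constant odds ratio:* $\operatorname{logit}\mu_{k1}-\operatorname{logit}\mu_{k0}=\beta$ for every $k$.

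This is the model $\mathcal M_{adj}$ of van der Laan and Gilbert (2023), with discrete covariates and the constant specification used in their application. Under the case-ascertainment assumptions of their Theorem 2, $e^\beta=(1-VE_1)/(1-VE_0)$, where $VE_j$ is conditional vaccine efficacy against strain $j$.

**Condition 1.** *Boundedness and strong overlap:* All $\pi_k$, $\Pi_{kav}$ and $\bar\mu_{kav}$ lie in $[\epsilon,1-\epsilon]$.

**Condition 2.** *No rare levels:* All $t_{kav}$ are at least $\epsilon/L$.

Condition 1 is a uniform version of the boundedness and overlap conditions of van der Laan and Gilbert. Condition 2 has no counterpart in their paper, and we impose it only where stated.

Let $\mathcal R_{\rm match}(K,m)$ and $\mathcal R_{\rm rand}(K,n)$ denote
$$\inf_{\hat\beta}\ \sup\ \{E(\hat\beta-\beta)^2\}^{1/2}$$
under the two sampling schemes. The supremum is over all parameter values that satisfy Condition 1.

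## 3. Identification of the target parameter from small matched sets

Consider one arm of one stratum. Let $n_v$ be the number of cases at level $v$. Let $s_v$ of them be sequenced, and let $s_{vj}$ of those have strain $j$. Let $Z=\#\{v:s_v=0\}$ count the levels with no sequenced case. For $\lambda\in[0,1]$, define
$$M^{(j)}=\frac{\lambda^{Z}}m\sum_{v=1}^L\big(n_v-1\{s_v=1\}\big)\frac{s_{vj}}{s_v}.\tag{1}$$
This is the post-stratified frequency of strain $j$, with two changes. Each level without a sequenced case discounts the arm by the factor $\lambda$. Each level with exactly one sequenced case has its count reduced by one.

For stratum $k$, form the cross-products
$$R_k=M^{(1)}_{k1}M^{(0)}_{k0},\qquad S_k=M^{(0)}_{k1}M^{(1)}_{k0}.\tag{2}$$

**Theorem 1.** *Assume Condition 1.*

*(a) Let $m\ge L+1$ and $\lambda=0$. Then $ER_k=e^\beta ES_k$ for every value of the nuisance parameters, and $ES_k>0$ if all $t_{kav}>0$.*

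*(b) Consider any fixed arm sizes such that every stratum has at most $L$ cases in at least one arm. For every $K$, the minimax root mean squared error is at least $c$, even under Condition 2.*

Thus, for a binary measure of viral load, three cases in each arm suffice. Two vaccinated cases per stratum do not suffice, however many unvaccinated cases and strata are available.

## 4. Minimax estimation and inference for the conditional odds ratio

### 4.1. Estimation from matched sets

Condition 1 implies $|\beta|\le\bar\beta-1$, where $\bar\beta=2\operatorname{logit}(1-\epsilon)+1$. Define
$$\hat\beta_\lambda=\log\frac{\sum_kR_k}{\sum_kS_k},\tag{3}$$
with the ratio clipped to $[e^{-\bar\beta},e^{\bar\beta}]$. Set the estimator to zero if the denominator is not positive. Let
$$r(K,m)=\frac1{\sqrt{Km}}+\frac1m\min\left\{\frac1{\log(eK)},\Big(\frac mK\Big)^{1/(2L)}\right\}.$$

**Theorem 2.** *For all $K\ge1$ and $m\ge L+1$,*
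$$\mathcal R_{\rm match}(K,m)\asymp r(K,m).$$
*If $K\le m$, or $K\ge m^2$, or $m$ is bounded, the rate is attained by $\hat\beta_\lambda$ with $\lambda=\min\{1,(m/K)^{1/(2L)}\}$.*

In the remaining range, the rate is attained either by this estimator or by (3) with the polynomial bias correction of Lemma 3.

The exponent has a simple explanation. Suppose that, in each arm, all levels but one have probability about $\delta\le1/m$. Ignoring these $2L-2$ rare cells causes a bias of order $\delta$. The exact equation of Theorem 1 has no bias, but it uses only the strata in which every rare cell appears. These form a fraction $(m\delta)^{2L-2}$ of all strata. The two errors balance when
$$Km(m\delta)^{2L-2}\delta^2\asymp1,\qquad\text{that is,}\qquad \delta\asymp m^{-1}(m/K)^{1/(2L)}.$$
The discount $\lambda^Z$ achieves this balance without knowing which levels are rare in which strata.

### 4.2. Estimation from randomly sampled cases

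**Theorem 3.** *(a) For all $1\le K\le n$,*
$$\mathcal R_{\rm rand}(K,n)\asymp\frac1{\sqrt n}+\frac Kn\min\left\{\frac1{\log(eK)},\Big(\frac n{K^2}\Big)^{1/(2L)}\right\}.$$

*(b) For all $K>n$,*
$$\mathcal R_{\rm rand}(K,n)\le C\min\left\{1,\Big(\frac{K^{2L+1}}{n^{2L+2}}\Big)^{1/(2L)}\right\}.$$
*For every $\gamma>0$, the reverse inequality holds for $K\ge n^{1+\gamma}$, with a constant that also depends on $\gamma$.*

The following corollary is immediate.

**Corollary 1.** *The root-$n$ rate is uniformly attainable if and only if $K=O(\sqrt n\log n)$. Uniformly consistent estimation is possible if and only if $K=o(n^{(2L+2)/(2L+1)})$. If $K\asymp n^\alpha$, the minimax error is of order $n^{-\phi(\alpha)}$, where*
$$\phi(\alpha)=\begin{cases}1/2,&0\le\alpha\le1/2,\\[2pt] 1-\alpha+\dfrac{2\alpha-1}{2L},&1/2\le\alpha\le1,\\[8pt] \dfrac{\{2L+2-(2L+1)\alpha\}_+}{2L},&\alpha\ge1.\end{cases}$$

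For example, suppose that strata have bounded average size. Letting a binary measure of viral load inform missingness then changes the best possible rate from $n^{-1/2}$ to $n^{-1/4}$.

The lower bounds also apply when $V\in[0,1]$ has an unrestricted distribution and the functions $\Pi-1/2$ and $\bar\mu-1/2$ lie in a given Hölder ball in $v$. To see this, restrict $V$ to $L$ points and take $\epsilon$ so close to $1/2$ that Lagrange interpolation stays within the ball. Since $L$ is arbitrary, no bounded matched-set size permits uniform consistency in that model.

We note two limits of scope. When $K/n\to\infty$ more slowly than every power of $n$, Theorem 3 and monotonicity in $K$ determine the risk only up to a factor $n^{o(1)}$. Also, our upper bounds concern a constant odds ratio, whereas the lower bounds hold in any larger model for the odds ratio.

### 4.3. Inference when no level is rare

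Define
$$\sigma^2_{ka}=\frac{\sum_vt_{kav}\{\bar\mu_{kav}(1-\bar\mu_{kav})/\Pi_{kav}+(\bar\mu_{kav}-\mu_{ka})^2\}}{\mu_{ka}^2(1-\mu_{ka})^2},\qquad I_k=\frac1{\sigma^2_{k0}+\sigma^2_{k1}}.$$
Each arm follows a saturated multinomial model. In that model $\sigma^2_{ka}$ is the variance bound for $\operatorname{logit}\mu_{ka}$, given by the usual augmented inverse probability weighted influence function (Robins, Rotnitzky and Zhao, 1994). Different strata have separate nuisance parameters, so the efficient Fisher information for $\beta$ is $m\sum_kI_k$.

We also consider a weighted estimator $\tilde\beta$. Reserve $\lceil\sqrt m\rceil$ cases from each arm, and use them to estimate
$$h_k=I_k/\{\mu_{k1}(1-\mu_{k0})\}$$
by substitution. Each estimated probability is clipped to the range allowed by Conditions 1 and 2. Compute $R_k$ and $S_k$ with $\lambda=0$ from the other cases, multiply both by $\hat h_k$, and apply (3).

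**Theorem 4.** *Assume matched sampling with $m\ge L+1$, and Conditions 1 and 2. Then $E(\hat\beta_0-\beta)^2\le C/(Km)$. As $K\to\infty$, along any sequence of values of $m$ and of the parameters,*
$$\frac{\hat\beta_0-\beta}{\widehat{\rm se}}\longrightarrow_dN(0,1),\qquad \widehat{\rm se}^{\,2}=\frac{\sum_k(R_k-e^{\hat\beta_0}S_k)^2}{(\sum_kR_k)^2}.$$
*If also $m\to\infty$, at any rate, then*
$$\Big(m\sum_kI_k\Big)^{1/2}(\tilde\beta-\beta)\longrightarrow_dN(0,1).$$

The first limit gives confidence intervals even when no stratum-specific parameter can be estimated consistently. Together with Theorem 2, it shows that rare levels are the only cause of slow rates once $m\ge L+1$.

## Appendix A. Proofs of the identification results

**Proof of Theorem 1.** (a) Fix an arm and any $\lambda\in[0,1]$. A superscript $-i$ marks a quantity computed without case $i$, and a prime marks one computed from the first $m-1$ cases. We claim that
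$$M^{(j)}=\frac1m\sum_{i=1}^m\lambda^{Z^{-i}}\,\frac{s^{-i}_{V_ij}}{s^{-i}_{V_i}}.$$
A summand is nonzero only if $s_{V_i}^{-i}\ge1$, in which case $Z^{-i}=Z$. The ratios for the cases at level $v$ sum to $n_vs_{vj}/s_v$ if $s_v\ge2$, and to $(n_v-1)s_{vj}$ if $s_v=1$. This proves the claim.

Case $m$ is independent of the others. By Assumption 1, the sequenced strains at level $v$ are i.i.d. Bernoulli$(\bar\mu_v)$ given all $(V_i,\Delta_i)$. Hence
$$EM^{(j)}=\sum_vt_v\bar\mu_v^{(j)}E\big[\lambda^{Z'}1\{s_v'\ge1\}\big].\tag{4}$$
For $\lambda=0$, this equals $P(Z'=0)\mu^{(j)}$. The factor $P(Z'=0)$ does not depend on $j$, and it is positive when $m-1\ge L$ and all $t_v>0$. Independence of the arms and Assumption 2 now give (a).

(b) Put $l_v=q_v(2\bar\mu_v-1)$. Parametrize an arm by $(t_1,\dots,t_{L-1},q,l)$, with $t_L=1-\sum_{v<L}t_v$. The observed cell probabilities are $(q_v\pm l_v)/2$ and $t_v-q_v$. The law of at most $L$ cases is therefore given by polynomials of degree at most $L$. Also,
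$$2\mu-1=\frac F{\prod_vq_v},\qquad F=\sum_vt_vl_v\prod_{u\ne v}q_u,$$
and $F$ has degree $L+1$.

Write $F=F_1l_1+F_0$, where $F_1=t_1\prod_{u\ge2}q_u$. The factor $t_1$ does not divide the coefficient of $l_2$, and $q_u$ does not divide the coefficient of $l_u$. Thus $F_1$ and $F_0$ are coprime.

Apply Lemma 1 below to the polynomials of degree at most $L$, in a small neighborhood of the point $t_v=1/L$, $q_v=1/(2L)$, $l=0$. Conditions 1 and 2 hold in this neighborhood. The points supplied by the lemma have $\operatorname{logit}\mu=0$. For a small constant $\beta_1>0$, we can move each of them slightly in the coordinate $l_1$ so that $\operatorname{logit}\mu=\beta_1$, or so that $\operatorname{logit}\mu=-\beta_1$. This gives three priors, supported on $\operatorname{logit}\mu=0$, $\beta_1$ and $-\beta_1$, under which $L$ cases have the same mixture law.

In each stratum, choose an arm with at most $L$ cases and draw its parameters independently from the appropriate prior. Fix the other arm at a law with $\mu=1/2$. The data then have the same mixture law under $\beta=0$ and $\beta=\beta_1$, so the minimax error is at least $\beta_1/2$. ∎

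**Lemma 1.** *Let $F=F_1z+F_0$ be a real polynomial in $y=(z,u)$, where $F_0$ and $F_1$ are coprime polynomials in $u$. Let $\mathcal U$ be an open set containing a point at which $F=0$ and $F_1\ne0$. Let $\mathcal V$ be an $\ell$-dimensional space of polynomials that contains $1$ and contains no nonzero multiple of $F$.*

*Then there are points $y_1,\dots,y_\ell\in\mathcal U\cap\{F=0\}$ with the following property. For all $\tilde y_1,\dots,\tilde y_\ell$ sufficiently close to these points, there is a probability vector $p$ such that*
$$\sum_ip_iG(\tilde y_i)=\ell^{-1}\sum_iG(y_i)\quad\text{for every }G\in\mathcal V.$$

**Proof.** Suppose that $G\in\mathcal V$ vanishes on $\mathcal U\cap\{F=0\}$. Division in $z$ gives $F_1^jG=FH+G_0$ for some $j$ and some polynomials $H$ and $G_0$, with $G_0$ free of $z$. The projection of $\mathcal U\cap\{F=0\}$ onto $u$ has nonempty interior, so $G_0=0$. Since $F$ is coprime to $F_1$, it divides $G$. Therefore $G=0$.

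It follows that evaluations at points of $\mathcal U\cap\{F=0\}$ span the dual of $\mathcal V$. Choose $y_1,\dots,y_\ell$ whose evaluations form a basis. At $\tilde y_i=y_i$, the displayed linear system is nonsingular and has the solution $p_i=1/\ell$. The solution remains positive under small perturbations, and taking $G=1$ shows that it sums to one. ∎

## Appendix B. Proofs of the upper bounds

**Proof of the upper bound in Theorem 2.** Consider (2) and (3) with any statistics $M^{(j)}$ computed separately in each arm. Put $U_k=R_k-e^\beta S_k$, and suppose that $\Sigma=\sum_kES_k>0$. On the event $\sum_kS_k\ge\Sigma/2$, we have $|\hat\beta-\beta|\le C|\sum_kU_k|/\Sigma$. Therefore
$$E(\hat\beta-\beta)^2\le C\,\frac{(\sum_kEU_k)^2+\sum_kEU_k^2}{\Sigma^2}+C\,P\Big(\sum_kS_k<\Sigma/2\Big).\tag{5}$$

Suppose in addition that $ES_k\ge c$ and $E(M^{(j)}-\mu^{(j)})^2\le C/m$ in every arm. Then $EU_k^2$ and $\operatorname{Var}S_k$ are at most $C/m$. Chebyshev's inequality turns (5) into
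$$E(\hat\beta-\beta)^2\le C\max_k(EU_k)^2+\frac C{Km}.\tag{6}$$

Now use the statistics (1). In each arm let $w=E\lambda^{Z'}$, and put $w_k=w_{k0}w_{k1}$. Lemma 2 below and independence of the arms give
$$|EU_k|\le\frac{C\lambda w_k}m,\qquad ES_k\ge cw_k,\qquad w_k\ge c\lambda^{2L-2},\qquad E|U_k|^p\le\frac{Cw_k}{m^{p/2}}\quad(p=2,4).\tag{7}$$
For the last bound, substitute $M^{(j)}=\lambda^Z\mu^{(j)}+\xi^{(j)}$ in $U_k$. The term containing no $\xi$ vanishes by Assumption 2, and Lemma 2(iii) bounds the others.

If $K\le m$, take $\lambda=1$. Then $w_k=1$, and (6) gives the bound $C/m^2+C/(Km)\le C/(Km)$.

If $K>m$, take $\lambda=(m/K)^{1/(2L)}$. Then $w_+=\sum_kw_k\ge cK\lambda^{2L-2}=cm/\lambda^2$. Since $0\le S_k\le1$, Chernoff's inequality bounds the probability in (5) by $e^{-cw_+}\le C/w_+^2$. Hence
$$E(\hat\beta_\lambda-\beta)^2\le C\Big(\frac{\lambda^2}{m^2}+\frac1{mw_+}+\frac1{w_+^2}\Big)\le\frac{C\lambda^2}{m^2}.$$
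If $K\ge m^2$ or $m$ is bounded, then $\lambda\le C/\log(eK)$, and this is the required bound.

It remains to treat $m<K<m^2$ with $m$ larger than a constant. Use $M^{(j)}=\tilde\mu^{(j)}$, with $\tilde\mu$ from Lemma 3. Then $|EU_k|\le C/(m\log m)$ and $ES_k\ge c$. Thus (6) gives the bound $C/(m\log m)^2+C/(Km)$. Since $\log m\asymp\log(eK)$ in this range, the better of the two estimators attains $r(K,m)$. ∎

**Lemma 2.** *Assume Condition 1, and let $m\ge L+1$ and $\lambda\in[0,1]$. In each arm:*

*(i) $|EM^{(j)}-w\mu^{(j)}|\le C\lambda w/m$ and $EM^{(j)}\ge cw$.*

*(ii) $w\ge c\lambda^{L-1}$. Under Condition 2, $w\ge c$.*

*(iii) $E\lambda^Z\le Cw$, and $E|M^{(j)}-\lambda^Z\mu^{(j)}|^p\le Cwm^{-p/2}$ for $p=2,4$.*

**Lemma 3.** *Assume Condition 1 and $m\ge324$. There is a statistic $\tilde\mu$, computed from one arm, such that*
$$|E\tilde\mu-\mu|\le \frac C{m\log m},\qquad E(\tilde\mu-\mu)^2\le \frac Cm.$$

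**Proof of Lemma 2.** (i) Let $e_v=E[\lambda^{Z'}1\{s'_v=0\}]$. On the event $s_v'=0$, at most $L-1$ of the first $m-1$ cases are the only sequenced case at their level. Deleting any other case leaves $Z'$ unchanged. Thus
$$(m-L)\lambda^{Z'}1\{s_v'=0\}\le\sum_{i<m}\lambda^{(Z')^{-i}}1\{(s_v')^{-i}=0\}.$$
Multiply the $i$th summand by the indicator that case $i$ is sequenced at level $v$. This indicator is independent of the summand and has mean $q_v$. The resulting sum equals $\lambda^{Z'+1}1\{s'_v=1\}$. Taking expectations gives
$$(m-L)q_ve_v\le\lambda(w-e_v).\tag{8}$$

Since $m-L\ge m/(L+1)$ and $q_v\ge\epsilon t_v$, we obtain $t_ve_v\le C\lambda w/m$. By (4), $EM^{(j)}=\sum_vt_v\bar\mu_v^{(j)}(w-e_v)$, and the first claim follows. Some level has $t_v\ge1/L$. For that level, (8) gives $w-e_v\ge cw$, which proves the second claim.

(ii) Let $\mathcal S=\{v:mq_v\le1\}$ and $\omega=\prod_{v\in\mathcal S}(\lambda+mq_v)$. From the first $m-1$ cases, choose $L$ disjoint groups of size $\lfloor(m-1)/L\rfloor\ge m/(2L)$. Let $B_v$ indicate that group $v$ contains a sequenced case at level $v$. The $B_v$ are independent, and $EB_v\ge c\min(1,mq_v)$. Since $\lambda^{Z'}\ge\prod_v\max(\lambda,B_v)$,
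$$w\ge c\,\omega.\tag{9}$$
Some level has $q_v\ge\epsilon/L$, so $\omega\ge c\lambda^{L-1}$. Under Condition 2, every $q_v$ is at least $\epsilon^2/L$, so $\omega\ge c$.

(iii) For $S\subset\mathcal S$, let $E_S$ denote expectation when one case is fixed to be sequenced at each level in $S$ and the other $m-|S|$ cases are i.i.d. Let $f\ge0$ be a symmetric function of $(V_i,\Delta_i)_{i\le m}$. Then
$$E\Big[f\prod_{v\in S}s_v\Big]\le\prod_{v\in S}(mq_v)\,E_Sf.$$
Expanding the bound $\lambda^Z\le\prod_{v\in\mathcal S}(\lambda+s_v)$ and using (9), we obtain
$$E[\lambda^Zf]\le Cw\max_SE_Sf.\tag{10}$$
The choice $f=1$ gives the first claim.

Let $\hat\mu^{(j)}=m^{-1}\sum_vn_vs_{vj}/s_v$, so that $|M^{(j)}-\lambda^Z\hat\mu^{(j)}|\le L\lambda^Z/m$. Given all $(V_i,\Delta_i)$, the $p$th moment of $|\hat\mu^{(j)}-\mu^{(j)}|$ is at most
$$f=Cm^{-p}\sum_v\big\{n_v^p(s_v+1)^{-p/2}+|n_v-mt_v|^p\big\}.$$
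If $B$ is Binomial$(h,\Pi)$, then $E(B+1)^{-p/2}\le2\{(h+1)\Pi\}^{-p/2}$ for $p=2,4$. The fixed cases increase each count by at most one. Conditioning on the number of i.i.d. cases at each level, and using binomial moment bounds, we find $E_Sf\le Cm^{-p/2}$. The second claim follows from (10) and $\lambda^{pZ}\le\lambda^Z$. ∎

**Proof of Lemma 3.** Let $g=\lfloor m/4\rfloor$ and $N=\lfloor\log_{81}g\rfloor\ge1$. The Laguerre polynomial
$$\mathcal L_N(y)=\sum_{j=0}^N\binom Nj\frac{(-y)^j}{j!}$$
satisfies $|\mathcal L_N(y)|\le e^{y/2}$ for $y\ge0$ (Szegő, 1975, equation (7.21.3)). Define the polynomial $G$ by $\mathcal L_N(y)=1-Ny+Ny^2G(y)$.

Put $y_v=gq_v$ and $d_v=2\bar\mu_v-1$. Take four disjoint groups of $g$ cases, and compute the following quantities.

- In group 1, $\hat t_v$ is the frequency of level $v$.
- In group 2, $\hat d_v$ is the mean of $2J-1$ over sequenced cases at level $v$, and $\iota_v$ indicates that there are none. In that event $\hat d_v=0$.
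- In group 3, $D_v$ is the sum of $2J-1$ over sequenced cases at level $v$. It has mean $y_vd_v$.
- In group 4, $Y_v$ is the number of sequenced cases at level $v$.

With $(x)_i$ denoting a falling factorial, an unbiased estimator of $G(y_v)$ is
$$\hat G_v=\sum_{j=2}^N\binom Nj\frac{(-g)^{j-2}}{N\,j!}\,\frac{(Y_v)_{j-2}}{(g)_{j-2}}.$$
Define $\tilde\mu$ by $2\tilde\mu-1=\sum_v\hat t_v(\hat d_v+\iota_vD_v\hat G_v)$.

Levels with $t_v=0$ contribute nothing. For any other level, the absolute bias of the summand as an estimator of $t_vd_v$ is
$$t_v|d_v|(1-q_v)^g\,|1-y_vG(y_v)|\le\frac{y_v}{\epsilon g}\,e^{-y_v}\,\frac{|1-\mathcal L_N(y_v)|}{Ny_v}\le\frac2{\epsilon gN}.$$
This proves the bias bound.

For $i\le N$, we have $g^i/(g)_i\le2^i$ and $\binom{Y_v}i\le4^i(5/4)^{Y_v}$. Hence $|\hat G_v|\le9^N(5/4)^{Y_v}$, and so $E\hat G_v^2\le81^Ne^{9y_v/16}$. By independence of the groups,
$$E(\hat t_v\iota_vD_v\hat G_v)^2\le Cg^{-2}(y_v+y_v^2)^2\,81^Ne^{-7y_v/16}\le C/g.$$
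Finally, $E(\hat d_v-d_v)^2\le C/(gq_v)$, which gives $E(\hat t_v\hat d_v-t_vd_v)^2\le C/g$. ∎

**Proof of the upper bounds in Theorem 3.** We may assume $K\ge\sqrt n$, since empty strata can be added without changing the order of the claimed bound. Use a Poisson$(n/2)$ number of cases, and return zero if this number exceeds $n$. That event has probability at most $e^{-cn}$.

Put $m=\max\{L+1,\lfloor\epsilon n/(4K)\rfloor\}$. Using only the labels $(X,A)$, form within each stratum as many disjoint sets of $m$ vaccinated and $m$ unvaccinated cases as possible. Let $K'$ be the total number of sets. Given the labels, these sets form a matched sample.

Let $p_k=P(X=k)$. The strata with $p_k\ge1/(2K)$ have total probability at least $1/2$. For the analysis, split each of them at random into $\lfloor2Kp_k\rfloor\ge Kp_k$ equally likely parts. This gives at least $K/2$ parts, whose arm counts are independent Poisson variables with means at least $\epsilon n/(4K)$. Each part contains a matched set with probability at least $c\min(1,n/K)^{2L+2}$.

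Let $K_*=K\min(1,n/K)^{2L+2}$. By Chernoff's inequality, $K'\ge cK_*$ except with probability $e^{-cK_*}$. We apply Theorem 2 given the labels, and return zero if $K'=0$.

If $K\le n$, then $m\asymp n/K$ and $e^{-cK_*}\le C/n$. The error is at most $Cr(K,n/K)$, which is the bound in (a). If $K>n$, then $m=L+1$, and the error is at most $C\min\{1,K_*^{-1/(2L)}\}$, which is the bound in (b). ∎

## Appendix C. Proofs of the lower bounds

Write $\|\cdot\|$ for the $\ell^1$ norm of a signed measure, and let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The quantity $H^2$ is subadditive over independent coordinates and does not increase under randomization.

We use Le Cam's method (Tsybakov, 2009, Chapter 2) in the following form. Suppose that two priors, supported on $\beta=0$ and $\beta=\beta_1$, give the same law to a set of labels. Suppose also that, on a label event of probability at least $1/2$, the conditional mixture laws of the data have $H^2\le1/4$. Then the two mixture laws have total variation distance at most $3/4$, and the minimax error is at least $c\beta_1$.

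**Proof of the lower bound in Theorem 2.** In the submodel with $V=1$, $\Pi=1/2$, $\mu_{k0}=1/2$ and $\mu_{k1}=\operatorname{expit}\beta$, the laws at $0$ and $\beta$ satisfy $H^2\le CKm\beta^2$. This gives the lower bound $c(Km)^{-1/2}$.

For the second term, draw the parameters of the strata independently from the priors in Lemma 4 below, with
$$N=\lceil\log_2(C_1K)\rceil,\qquad \delta=\frac{c_1}m\min\left\{\frac1{\log(eK)},\Big(\frac mK\Big)^{1/(2L)}\right\}.\tag{11}$$
Choose $C_1$ large and then $c_1$ small. The hypotheses of the lemma hold because $m\delta\le c_1/\log(eK)$ and $\delta\le c_1K^{-1/(2L)}$. The full sample satisfies $H^2\le C(c_1^{2L}+1/C_1)\le1/4$, so the minimax error is at least $c\delta$. ∎

**Proof of the lower bounds in Theorem 3.** Take $X$ to be uniform, and let $m_k$ be the number of cases in stratum $k$.

(a) Take $\pi_k=1/2$. The term $n^{-1/2}$ follows as above. For the other term, use (11) with $m=n/K\ge1$, and condition on the labels $(X,A)$. Binomial tail and moment bounds show that, with probability at least $1/2$,
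$$\max_km_k\le C(m+\log K),\qquad \sum_km_k^{2L-1}\le CKm^{2L-1}.$$
Since $\delta\le c_1K^{-1/(2L)}$, the first inequality gives $m_k\delta N\le1/(4e)$ when $c_1$ is small. Lemma 4 and the second inequality then give $H^2\le1/4$.

(b) Let $K\ge n^{1+\gamma}$, and fix an integer $D\ge\max(2L+2,1/\gamma)$. The probability that some $m_k$ exceeds $D$ is at most $n(n/K)^D/(D+1)!\le1/4$. The expected number of strata with $m_k\ge2L+2$ is at most $K_*=n^{2L+2}/K^{2L+1}$. Hence, with probability at least $1/2$, all $m_k\le D$ and at most $4K_*$ of them are at least $2L+2$.

Condition on the labels $X$, and use the priors of Lemma 5 with $\delta=c_1\min\{1,K_*^{-1/(2L)}\}$. On this event, $H^2\le CK_*\delta^{2L}\le1/4$ when $c_1$ is small. ∎

**Lemma 4.** *There are constants $\kappa,\delta_0>0$ with the following property. For every integer $N\ge2$ and every $0<\delta\le\delta_0/N^2$, there are two priors on the parameters of a stratum that satisfy Condition 1 and are supported on $\beta=0$ and $\beta=\kappa\delta$. For every $m$ with $m\delta N\le1/(4e)$, their mixture laws for at most $m$ cases per arm satisfy*
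$$H^2\le C\big(m^{2L-1}\delta^{2L}+2^{-N}\big).$$

**Lemma 5.** *Fix $D\ge2L+2$. There are constants $\kappa,\delta_0,C>0$, depending also on $D$, with the following property. For every $0<\delta\le\delta_0$, there are two priors on the parameters of a stratum, including $\pi$, that satisfy Condition 1 and are supported on $\beta=0$ and $\beta=\kappa\delta$. Their mixture laws for $j$ randomly sampled cases coincide if $j\le2L+1$, and satisfy $H^2\le C\delta^{2L}$ if $j\le D$.*

**Proof of Lemma 4.**

*Step 1: a submodel with product structure.* Put $\eta=1/2-\epsilon$. Let $\mathcal B$ consist of $2L$ equally spaced points from $\eta$ to $\eta(1+\eta)$, and let
$$\mathcal T=\{2,3\}\cup\{1^2,2^2,\dots,N^2\}.$$
Each arm is an equal mixture of $L$ blocks: one main block, and one rare block for each level $v\ge2$. Let $P_\circ$ be the observed law of a case with $V=1$ for which $\Delta$ and $J$ are independent fair coins.

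- The main block of arm 0 has law $P_\circ$.
- The main block of arm 1 is the same, except that $P(J=1)=(1+x)/2$.
- The rare block for level $v$ has parameters $(\tau,b)\in\mathcal T\times\mathcal B$. With probability $1-\delta\tau$, it draws a case from $P_\circ$. Otherwise it draws a case at level $v$, with $\Pi=\eta/(2b)$ and $\bar\mu=(1+b/\tau)/2$.

Every case at level 1 is sequenced with probability $1/2$, so Assumption 1 holds. Condition 1 holds if $|x|\le\eta$.

Index the $d=2L-2$ rare blocks by $i=1,\dots,d$, or equivalently by pairs $(a,v)$, and write $\mathbf b=(b_i)$. Then
$$\mu_a=\frac12+\frac{ax+\delta\sum_{v\ge2}b_{av}}{2L}.$$
For $h\in\{0,1\}$ and $\kappa\le1$, let $x_h(\mathbf b)$ be the value of $x$ at which $\beta=h\kappa\delta$. We have
$$x_0(\mathbf b)=\delta\sum_{v\ge2}(b_{0v}-b_{1v}),\qquad|x_1(\mathbf b)-x_0(\mathbf b)|\le L\kappa\delta/2.\tag{12}$$
In particular, $|x_h|\le C\delta\le\eta$ when $\delta_0$ is small.

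We give the observer $m$ independent draws from every block, and we reveal all strains in the main block of arm 1. The original data can be generated from these by a randomization that does not involve the parameters. The main block of arm 0 is uninformative and can be omitted. The enlarged data have law
$$\bigotimes_{i=1}^dQ_{\tau_i,b_i}^{\otimes m}\otimes\mathsf B_x^{\otimes m},$$
where $Q_{\tau,b}$ is the observed law in a rare block and $\mathsf B_x$ is the law of a random sign with mean $x$.

*Step 2: a signed mixture that hides $b$.* Under $Q_{\tau,b}$, the two sequenced outcomes at level $v$ have probabilities $\delta\tau\Pi/2\pm\delta\eta/4$. The unsequenced outcome at that level has probability $\delta\tau(1-\Pi)$. Therefore
$$Q_{\tau,b}=Q_*+\delta\tau\,\Xi_b,\qquad\|Q_*\|\le1+\delta,\qquad\|\Xi_b\|=2,$$
where the signed measure $Q_*$ depends on neither $\tau$ nor $b$.

Let
$$\rho(\tau)=\prod_{\tau'\in\mathcal T\setminus\{\tau\}}\frac{\tau'}{\tau'-\tau}$$
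be the Lagrange weights for extrapolation from $\mathcal T$ to zero. Then $\sum\rho(\tau)=1$ and $\sum\rho(\tau)\tau^j=0$ for $1\le j\le N$. The device of adding small nodes to the squares is borrowed from Špalek (2008). Since
$$\prod_{i\le N,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(N!)^2}{(N-j)!(N+j)!}\le2,$$
we have $|\rho(j^2)|\le12/|(j^2-2)(j^2-3)|$. The weights $\rho(2)$ and $\rho(3)$ are bounded in $N$, because $\prod_j|1-2/j^2|$ and $\prod_j|1-3/j^2|$ converge to positive limits. Thus $\sum_\tau\tau|\rho(\tau)|\le C$, uniformly in $N$.

Put $\nu=|\rho|/\|\rho\|$. This is a probability measure, and $|\rho|\le C\nu$.

For a signed measure $\sigma$ on $\mathcal T$, write $Q_b[\sigma]=\sum_\tau\sigma(\tau)Q_{\tau,b}^{\otimes m}$. Expand $Q_{\tau,b}^{\otimes m}$ in powers of $\tau$. The measure $\rho$ annihilates the powers $1,\dots,N$. Using $j!\ge(N/e)^j$ for $j>N$, we obtain
$$\|Q_b[\rho]-Q_*^{\otimes m}\|\le Ce^{m\delta}\sum_{j>N}\frac{(2m\delta N^2)^j}{j!}\le C\sum_{j>N}(2em\delta N)^j\le C2^{-N}.\tag{13}$$
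Also, $\nu-\rho$ has total mass zero, and $\|Q_{\tau,b}^{\otimes m}-P_\circ^{\otimes m}\|\le2m\delta\tau$. Hence
$$\|Q_b[\nu-\rho]\|\le Cm\delta.\tag{14}$$

*Step 3: the priors.* Fix $i$ and the coordinates of $\mathbf b$ other than $b_i$. Define $g_i(\mathbf b)$, for $b_i\in\mathcal B$, by the equations
$$\sum_{b_i}\{1+g_i(\mathbf b)\}\,x_1(\mathbf b)^j=\sum_{b_i}x_0(\mathbf b)^j,\qquad j=0,\dots,2L-1.\tag{15}$$
By (12), the $2L$ nodes $x_0/\delta$ are bounded and have spacing $\eta^2/(2L-1)$. The nodes $x_1/\delta$ are within $L\kappa/2$ of them. For small $\kappa$, the rescaled Vandermonde system therefore has a uniformly bounded inverse, and $|g_i|\le C\kappa$.

On $\mathcal T^d$, define the signed measures
$$\sigma_i=(\nu-\rho)^{\otimes(i-1)}\otimes\rho\otimes\nu^{\otimes(d-i)},\qquad\sigma_*=(\nu-\rho)^{\otimes d}.$$
By telescoping, $\nu^{\otimes d}=\sigma_*+\sum_i\sigma_i$. Each term is bounded in absolute value by $C\nu^{\otimes d}$. Define
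$$\Lambda_0(\boldsymbol\tau,\mathbf b)=\frac{\nu^{\otimes d}(\boldsymbol\tau)}{(2L)^d},\qquad \Lambda_1(\boldsymbol\tau,\mathbf b)=\frac{\nu^{\otimes d}(\boldsymbol\tau)+\sum_i\sigma_i(\boldsymbol\tau)g_i(\mathbf b)}{(2L)^d}.$$
If the constant $\kappa$ is small enough, $\Lambda_1$ is nonnegative. It has total mass one by (15) with $j=0$.

Under prior $h$, draw $(\boldsymbol\tau,\mathbf b)$ from $\Lambda_h$ and set $x=x_h(\mathbf b)$. Every draw has $\beta=h\kappa\delta$ exactly. Neither prior depends on $m$.

*Step 4: the Hellinger distance.* Let $\mathsf P_0$ and $\mathsf P_1$ be the mixture laws of the enlarged data. For a signed measure $\sigma$ on $\mathcal T^d$, write
$$Q_{\mathbf b}[\sigma]=\sum_{\boldsymbol\tau}\sigma(\boldsymbol\tau)\bigotimes_iQ_{\tau_i,b_i}^{\otimes m}.$$
Then $\mathsf P_1-\mathsf P_0=\Gamma_*+\sum_i\Gamma_i$, where
$$\Gamma_*=\operatorname*{avg}_{\mathbf b}\ Q_{\mathbf b}[\sigma_*]\otimes\big(\mathsf B_{x_1}^{\otimes m}-\mathsf B_{x_0}^{\otimes m}\big),\qquad 
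\Gamma_i=\operatorname*{avg}_{\mathbf b}\ Q_{\mathbf b}[\sigma_i]\otimes\big\{(1+g_i)\mathsf B_{x_1}^{\otimes m}-\mathsf B_{x_0}^{\otimes m}\big\}.$$

We first bound $\Gamma_i$. The $i$th factor of $Q_{\mathbf b}[\sigma_i]$ is $Q_{b_i}[\rho]$. By (13), replacing it by $Q_*^{\otimes m}$ changes $\Gamma_i$ by at most $C2^{-N}$ in norm. After this replacement, the rare-block factors have bounded norm and do not depend on $b_i$. We can therefore sum the last factor over $b_i$ on its own.

Relative to the uniform law on $\{-1,1\}^m$, the law $\mathsf B_x^{\otimes m}$ has density $\sum_jx^j\mathsf e_j$. Here the elementary symmetric polynomials $\mathsf e_j$ are orthogonal, with second moments $\binom mj$. By (15), the terms with $j<2L$ cancel. Hence
$$\Big\|\sum_{b_i}\big\{(1+g_i)\mathsf B_{x_1}^{\otimes m}-\mathsf B_{x_0}^{\otimes m}\big\}\Big\|^2\le C\sum_{j\ge2L}\frac{(Cm\delta^2)^j}{j!}\le C(m\delta^2)^{2L}.$$
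It follows that
$$\|\Gamma_i\|\le C(2^{-N}+m^L\delta^{2L}).\tag{16}$$

We next bound $\Gamma_*$. Pointwise, $|Q_b[\nu-\rho]|\le CQ_b[\nu]$. Thus (14) gives
$$\sum\frac{Q_b[\nu-\rho]^2}{Q_b[\nu]}\le Cm\delta.$$
The $\chi^2$ divergence of $\mathsf B_{x_1}^{\otimes m}$ from $\mathsf B_{x_0}^{\otimes m}$ is
$$\Big\{1+\frac{(x_1-x_0)^2}{1-x_0^2}\Big\}^m-1\le Cm\delta^2.$$
Now $\mathsf P_0=\operatorname{avg}_{\mathbf b}Q_{\mathbf b}[\nu^{\otimes d}]\otimes\mathsf B_{x_0}^{\otimes m}$. The map $(u,v)\mapsto u^2/v$ is convex, and for fixed $\mathbf b$ the measures involved are products. Therefore
$$\sum\frac{\Gamma_*^2}{\mathsf P_0}\le C(m\delta)^{2L-2}\,m\delta^2=Cm^{2L-1}\delta^{2L}.\tag{17}$$

Finally, $(\sqrt{\mathsf P_1}-\sqrt{\mathsf P_0})^2$ is bounded both by $|\mathsf P_1-\mathsf P_0|$ and by $(\mathsf P_1-\mathsf P_0)^2/\mathsf P_0$. Use the first bound where $|\sum_i\Gamma_i|\ge|\Gamma_*|$, and the second elsewhere. This gives
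$$H^2(\mathsf P_0,\mathsf P_1)\le2\sum_i\|\Gamma_i\|+4\sum\frac{\Gamma_*^2}{\mathsf P_0}.$$
The lemma follows from (16) and (17). ∎

**Proof of Lemma 5.** In this proof, $t$, $q$ and $l$ denote free coordinates for the *joint* law of arm and outcome within the stratum. Put $\pi^{(1)}=\pi$ and $\pi^{(0)}=1-\pi$. The cell probabilities in arm $a$ are as follows.

| Level | Sequenced, with $J=1$ or $J=0$ | Not sequenced |
|---|---|---|
| $v=1$ | $(q_{a1}\pm\delta l_{a1})/2$ | $\pi^{(a)}-q_{a1}-\delta\sum_{u\ge2}t_{au}$ |
| $v\ge2$ | $\delta(q_{av}\pm l_{av})/2$ | $\delta(t_{av}-q_{av})$ |

We work in a small neighborhood $\mathcal U$ of the point with $\pi=1/2$, $q_{a1}=1/4$, $l=0$, and $(t_{av},q_{av})=(1,1/2)$ for $v\ge2$. Condition 1 holds on $\mathcal U$ for all small $\delta$. As $\delta\to0$, the ratio $\beta/(2\delta)$ converges uniformly on $\mathcal U$ to
$$\Psi=\sum_{a=0}^1(2a-1)\Big\{\frac{l_{a1}}{q_{a1}}+\frac1{\pi^{(a)}}\sum_{v\ge2}\frac{t_{av}l_{av}}{q_{av}}\Big\}.$$

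Let $F=\pi(1-\pi)\big(\prod_{a,v}q_{av}\big)\Psi$. This polynomial is a linear form in the $l_{av}$. Write $F=F_1l_{11}+F_0$. The prime factors of $F_1$ are $\pi$, $1-\pi$, and the $q_{av}$ other than $q_{11}$. The factor $\pi^{(a)}$ does not divide the coefficient of $l_{a2}$, and $q_{av}$ does not divide the coefficient of $l_{av}$. Hence $F_1$ and $F_0$ are coprime.

In a lexicographic order with $l_{11}$ first, the leading monomial of $F$ is
$$\mathfrak m=l_{11}\,\pi^2\,q_{01}\prod_{a}\prod_{v\ge2}q_{av},$$
which has degree $2L+2$. Let $\mathcal V$ be the span of the monomials of degree at most $D$ that are not divisible by $\mathfrak m$. Every nonzero multiple of $F$ has a leading monomial divisible by $\mathfrak m$, so Lemma 1 applies.

The function $\Psi$ is strictly increasing in $l_{11}$. If $\kappa$ and $\delta_0$ are small, the intermediate value theorem therefore lets us move each point from Lemma 1 slightly in $l_{11}$ so that $\beta=0$, or so that $\beta=\kappa\delta$. Lemma 1 then gives two priors that have the same expectations on $\mathcal V$.

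The probability of any sequence of $j\le D$ observations is a polynomial of degree at most $j$ in the coordinates. If $j\le2L+1$, it belongs to $\mathcal V$, and the two mixture laws coincide.

For general $j\le D$, consider a sequence with $h$ cases at levels $v\ge2$. Its probability is at least $c\delta^h$. Call the coordinates with $v\ge2$ rare. Each monomial in this probability has degree at least $h$ in the rare coordinates. Each occurrence of a rare coordinate, or of $l_{11}$, carries a factor $\delta$.

Only monomials divisible by $\mathfrak m$ can have different expectations under the two priors. They contain $l_{11}$ and at least $2L-2$ rare coordinates. The two mixture probabilities therefore differ by at most $C\delta^{\max(h,2L-2)+1}$. The contribution of this sequence to $H^2$ is at most
$$C\delta^{2\max(h,2L-2)+2-h}\le C\delta^{2L}.$$
There are at most $(6L)^D$ sequences, which proves the lemma. ∎

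## Appendix D. Proof of the limiting distributions

**Proof of Theorem 4.** Take $\lambda=0$. Under Condition 2, Lemma 2 gives $w_k\ge c$. Also, $P(Z>0)\le Le^{-cm}$ in each arm, so $E(M^{(j)}-\mu^{(j)})^2\le C/m$. Since $EU_k=0$, the risk bound follows from (6).

We next show that $EU_k^2\ge c/m$. With probability at least $c$, both arms have $Z=0$. On this event, $M^{(0)}+M^{(1)}\ge(m-L)/m\ge1/(L+1)$ in each arm. Condition on all data from arm 0 and on all $(V_i,\Delta_i)$ from arm 1. Then $M_{k1}^{(0)}+M_{k1}^{(1)}$ is fixed, so
$$U_k=\big(M^{(0)}_{k0}+e^\beta M^{(1)}_{k0}\big)M^{(1)}_{k1}+\text{constant}.$$
The factor in parentheses is at least $c$. The statistic $M_{k1}^{(1)}$ is a linear combination of at most $m$ independent Bernoulli variables. Each has variance at least $\epsilon(1-\epsilon)$, and the coefficients sum to at least $1/(L+1)$. By the Cauchy–Schwarz inequality, the conditional variance of $U_k$ is at least $c/m$.

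By (7), $EU_k^4\le C/m^2$. Lyapunov's theorem and Chebyshev's inequality now give
$$\frac{\sum_kU_k}{(\sum_kEU_k^2)^{1/2}}\longrightarrow_dN(0,1),\qquad\frac{\sum_kU_k^2}{\sum_kEU_k^2}\longrightarrow_p1.$$
Replacing $\beta$ by $\hat\beta_0$ in the sum of squares has a negligible effect, because
$$(e^{\hat\beta_0}-e^\beta)^2\sum_kS_k^2=O_P(1/m)=o_P(K/m).$$
Clipping is inactive with probability tending to one, and $\hat\beta_0-\beta=\{1+o_P(1)\}\sum_kU_k/\sum_kR_k$. This proves the first limit.

Now let $m\to\infty$. The weights $\hat h_k$ lie in $[c,C]$, and $\max_kE|\hat h_k-h_k|\to0$. They are independent of the remaining cases, whose number per arm is $m\{1+o(1)\}$. Conditionally on the reserved cases, the preceding argument shows that $(\tilde\beta-\beta)/\varsigma\longrightarrow_dN(0,1)$, where
$$\varsigma^2=\frac{\sum_k\hat h_k^2\,EU_k^2}{(\sum_k\hat h_k\,ER_k)^2}.$$

Put $a_k=\mu_{k1}(1-\mu_{k0})$. In each arm, with probability tending to one, $M^{(j)}$ equals the maximum likelihood estimator of $\mu^{(j)}$ in the saturated multinomial model. The parameters of a stratum range over a compact subset of the interior of that model. The delta method, together with the fourth-moment bound in (7), therefore gives
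$$mEU_k^2=a_k^2/I_k+o(1),\qquad ER_k=a_k+o(1),$$
uniformly in $k$. Since $h_k=I_k/a_k$, it follows that $\varsigma^2\,m\sum_kI_k\longrightarrow_p1$. This proves the second limit. ∎
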